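# Generalization Without Chaining: A Short Proof of the Fairness Guarantee for Additive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness penalty is informative only if its training value is close to its population value. The main theorem of *Fairness by Design* (Anonymous, 2026) asserts this, uniformly and at rate $n^{-1/2}$, for the Fairness-aware Additive Network (FAN). We prove the bound from two short lemmas and the bounded-differences inequality, without covering numbers or chaining. The proof allows learned shape functions and an unrestricted intercept, and it gives FAN the stated bound with an explicit constant. We also show that the statement is false if the interaction networks are replaced by arbitrary Lipschitz functions. For that larger class, the same argument gives the correct rate, $\sqrt{\log n/n}$.

## 1 Introduction

Lenders measure the disparities of a scoring rule on past applications and then apply the rule to new ones. Anonymous (2026) trains an additive network with a smooth equalized-odds penalty and supports this practice with a uniform generalization bound, stated there as Proposition 3 and Theorem 3. The proof combines ghost-sample symmetrization, McDiarmid's inequality, Talagrand's contraction lemma, a Hoeffding maximal bound, Dudley's entropy method, and a Chernoff bound.

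The hardest step, however, is the control of the learned shape functions, and it receives only a one-sentence appeal to covering arguments. That sentence claims an $n^{-1/2}$ rate for all Lipschitz functions of two variables, which is not true. Is there an argument that is both complete and simpler?

We give one. A single replacement inequality removes the population mean and the logistic link together. The Cauchy–Schwarz inequality in the cosine basis then controls the learned interactions.

There are three results. First, Theorem 1 proves the original bound for FAN, with the stated dependence on every parameter and for every sample size. It also covers arbitrary Lipschitz main effects and fixed dictionaries. Second, Proposition 1 extends the bound to arbitrary Lipschitz interactions at the cost of a factor $\sqrt{\log n}$ in one term. Third, Proposition 2 shows that this factor is necessary, so the original statement cannot be proved under that wider reading.

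## 2 Related Work

One relevant literature concerns the generalization of fairness criteria such as equalized odds (Hardt et al., 2016). Agarwal et al. (2018) control conditional moments through Rademacher complexity, one conditioning event at a time. Anonymous (2026) follows the same cell-by-cell plan, and so do we. We know of no other proof of that paper's theorem. For additive models without interactions, Matsushima (2018) obtains a $\sqrt{\log M/n}$ rate under a total-variation constraint, also without chaining.

Our tools come from learning theory and optimal matching. Lemma 1 adapts the one-term-at-a-time contraction proofs of Meir & Zhang (2003) and Maurer (2016), with symmetrization folded into the same step. Taking the maximum over components by concentration is the device of Maurer et al. (2014, Lemma 2). Our Lemma 2 uses the Hilbert-space calculation familiar from kernel classes (Bartlett & Mendelson, 2002). Its closest antecedent is the Fourier proof by Bobkov & Ledoux (2021) of the matching theorem of Ajtai et al. (1984). They smooth the measures to make a divergent series converge, whereas we obtain convergence from the number of affine pieces. Counting the pieces of a network along a line is standard (Telgarsky, 2016).

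## 3 Additive Scores and the Fairness Penalty

### 3.1 Architecture

Features lie in $[0,1]^N$. The original paper also assumes a bounded domain for learned shapes. For intervals of length $D$, replace each Lipschitz constant $L$ below by $DL$. Predictions are $h_\theta=\sigma\circ s_\theta$, where $\sigma(t)=1/(1+e^{-t})$ and

$$s_\theta(x)=\beta_0+\sum_i\alpha_if_i(x_i)+\sum_{(i,j)\in\mathcal I}\alpha_{ij}f_{ij}(x_i,x_j),\qquad\theta\in\Theta.$$

The sums run over a fixed list of at most $M$ components, as in the union bound of the original proof. If components are selected on the same sample, $M$ must count the candidates (Appendix C). We use two conditions.

**(S1) Gates and shapes.** The intercept is arbitrary, $\sum|\alpha_i|\le\Lambda_1$, and $\sum|\alpha_{ij}|\le\Lambda_2$. On $[0,1]$, each $f_i$ is $L_1$-Lipschitz with $|f_i|\le B_1$. On $[0,1]^2$, each $f_{ij}$ is $L_2$-Lipschitz in each variable with $|f_{ij}|\le B_2$.

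**(S2) Interactions.** Each $f_{ij}$ either does not depend on $\theta$, or has at most $R$ affine pieces along every horizontal and vertical line. Here $R\ge1$ is an integer, and the breakpoints may vary with $\theta$ and with the line.

Condition (S1) is the original capacity assumption. Condition (S2) holds automatically for FAN, whose interaction networks have two hidden layers of 20 ReLU units (Anonymous, 2026, Appendix D.6). Along a line, the first layer creates at most 21 pieces, and the second splits each of them into at most 21. Thus $R=441$ works for all weights.

We abbreviate

$$\bar B=\Lambda_1B_1+\Lambda_2B_2,\qquad\bar L=\Lambda_1L_1+\Lambda_2L_2,\qquad\rho=\sqrt{\log(eR)}.$$

### 3.2 Fairness Objective

The data are $n$ independent copies of $(X,A,Y)$, with a binary outcome $Y$ and a group label $A$ taking $G\ge2$ values. Every cell $(g,y)$ has probability at least $p_{\min}>0$. Let $\mu_{g,y}(\theta)=\mathbb E[h_\theta(X)\mid A=g,Y=y]$, and let $\widehat\mu_{g,y}(\theta)$ be the corresponding sample mean, set to $1/2$ if the cell is empty. The penalties are

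$$\mathcal P(\theta)=\sum_{y=0}^1\operatorname{Var}_g\mu_{g,y}(\theta),\qquad\widehat{\mathcal P}(\theta)=\sum_{y=0}^1\operatorname{Var}_g\widehat\mu_{g,y}(\theta),$$

where the variance gives equal weight to each group.

## 4 Generalization Results

### 4.1 The Guarantee for FAN

**Theorem 1.** *Assume (S1) and (S2). For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_\theta|\mathcal P(\theta)-\widehat{\mathcal P}(\theta)|\le\frac{12\bar B\sqrt{\log M}+8\Lambda_1L_1+32\rho\Lambda_2L_2+14\sqrt{\log(G/\delta)}}{\sqrt{np_{\min}}}.\tag{1}$$

For FAN we have $32\rho<86$. The right side of (1) is therefore at most

$$\frac{C}{\sqrt{p_{\min}}}\left[\bar B\sqrt{\frac{\log M}{n}}+\frac{\bar L}{\sqrt n}+\sqrt{\frac{\log(G/\delta)}{n}}\right]\tag{2}$$

with $C=86$. This is Theorem 3 of Anonymous (2026). Appendix A contains the whole proof, and Table 1 compares it with the original.

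Table 1: Ingredients of the two proofs.

| Task | Original proof | This proof |
|---|---|---|
| Remove the mean and the link | Ghost sample, then a cited contraction lemma | One three-line inequality |
| Control learned shapes | Covering numbers and Dudley's method, not carried out | Cauchy–Schwarz and Parseval |
| Concentrate and maximize over components | McDiarmid, Hoeffding, tail integration | Bounded differences |
| Handle random cell sizes | Chernoff bound and a separate good event | The binomial theorem |
| Handle the intercept | Omitted | One bounded coordinate |

### 4.2 Arbitrary Lipschitz Interactions

Without (S2), the rate changes.

**Proposition 1.** *Under (S1) alone, (1) holds with $32\rho$ replaced by $34\sqrt{\log(en)}$.*

**Proposition 2.** *There are a constant $c>0$ and a distribution with $G=2$ and $p_{\min}=1/4$ such that the following holds. For the class of all single-interaction scores satisfying (S1) with $\Lambda_1=0$, $\Lambda_2=1$ and $B_2=L_2=2$,*

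$$\Pr\Big(\sup_\theta|\mathcal P(\theta)-\widehat{\mathcal P}(\theta)|\ge c\sqrt{\log n/n}\Big)\to1\qquad(n\to\infty).$$

Both proofs are in Appendix B.

## 5 Conclusion

FAN's out-of-sample fairness guarantee has a short elementary proof. That proof also identifies the role of the architecture. Amplitude and Lipschitz bounds suffice for main effects, while learned interactions need a further restriction to reach the $n^{-1/2}$ rate. FAN's networks supply such a restriction, and their size enters the bound only through $\sqrt{\log(eR)}$.

## References

A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. In *ICML*, 2018.

M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4:259–264, 1984.

Anonymous. Fairness by design: Machine learning and interpretable mortgage lending. Manuscript under review, 2026.

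P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 31, 2021. arXiv:1909.06193.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In *NeurIPS*, 2016.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283, 1990.

S. Matsushima. Statistical learnability of generalized additive models based on total variation regularization. arXiv:1802.03001, 2018.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016. arXiv:1605.00251.

A. Maurer, M. Pontil, and B. Romera-Paredes. An inequality with applications to structured sparsity and multitask dictionary learning. In *COLT*, 2014. arXiv:1402.1864.

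C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

# Appendix

## A Omitted Proofs

**Conventions.** The variables $\varepsilon,\varepsilon',\varepsilon_\ell,\varepsilon'_\ell$ are independent uniform signs, independent of the data. Our function classes are separable in the uniform norm, so we may take $\Theta$ countable and all suprema are measurable.

We quote one probabilistic result (McDiarmid, 1989; Boucheron et al., 2013, Theorem 6.2 and its proof).

**Theorem 2 (Bounded differences).** *Let $Z$ be a function of $m$ independent variables that changes by at most $b$ when any one of them is changed. For $\lambda,t>0$,*

$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2mb^2/8},\qquad\Pr(Z-\mathbb EZ\ge t)\le e^{-2t^2/(mb^2)}.$$

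### A.1 Two Lemmas

**Lemma 1.** *Let $h_\theta,u_\theta$ be uniformly bounded measurable functions and $v_\theta$ bounded numbers such that, for all $\theta,\eta,x$,*

$$2|h_\theta(x)-h_\eta(x)|\le\max\{|u_\theta(x)-u_\eta(x)|,\ |v_\theta-v_\eta|\}.$$

*If $X_1,\dots,X_m$ are independent copies of $X$, then*

$$\mathbb E\sup_\theta\sum_{\ell=1}^m\big(h_\theta(X_\ell)-\mathbb Eh_\theta(X)\big)\le\mathbb E\sup_\theta\sum_{\ell=1}^m\big(\varepsilon_\ell u_\theta(X_\ell)+\varepsilon'_\ell v_\theta\big).$$

*Proof.* Put $V_\theta=\varepsilon u_\theta(X)+\varepsilon'v_\theta$. Since $\mathbb E|\varepsilon a+\varepsilon'b|=\max\{|a|,|b|\}$, the hypothesis says that $2|h_\theta(X)-h_\eta(X)|\le\mathbb E[\,|V_\theta-V_\eta|\mid X]$. For any bounded numbers $F_\theta$, two uses of $\sup\mathbb E\le\mathbb E\sup$ give

$$\begin{aligned}\mathbb E\sup_\theta\big[F_\theta+h_\theta(X)-\mathbb Eh_\theta(X)\big]&\le\mathbb E\sup_\theta\big[\tfrac12F_\theta+h_\theta(X)\big]+\mathbb E\sup_\eta\big[\tfrac12F_\eta-h_\eta(X)\big]\\&\le\tfrac12\,\mathbb E\sup_{\theta,\eta}\big[F_\theta+F_\eta+|V_\theta-V_\eta|\big]\\&=\mathbb E\sup_\theta\big[F_\theta+V_\theta\big].\end{aligned}$$

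For the equality, drop the absolute value by the symmetry between $\theta$ and $\eta$, and note that $-V$ has the same law as $V$. Now replace the $m$ summands one at a time, conditioning on the others and taking their sum as $F_\theta$. □

**Lemma 2.** *Let $\mathcal F$ be a class of functions on $[0,1]$ or $[0,1]^2$ that have integral zero and are $L$-Lipschitz in each variable. Fix points $z_1,\dots,z_m$ in the domain, and let $Z=\sup_{f\in\mathcal F}|\sum_\ell\varepsilon_\ell f(z_\ell)|$.*

*(i) On $[0,1]$, we have $\mathbb EZ\le L\sqrt m$.*

*(ii) On $[0,1]^2$, if each $f$ has at most $R$ affine pieces along every horizontal and vertical line, then $\mathbb EZ\le7\rho L\sqrt m$.*

*Proof.* (i) Integration by parts gives $f(z)=\int_0^1f'(t)\kappa(t,z)\,dt$, where $\kappa(t,z)=t-\mathbf 1\{t>z\}$ lies in $[-1,1]$. Hence $\mathbb EZ\le L\int_0^1\mathbb E|\sum_\ell\varepsilon_\ell\kappa(t,z_\ell)|\,dt\le L\sqrt m$.

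(ii) Use the orthonormal basis $e_0=1$, $e_k(t)=\sqrt2\cos(\pi kt)$, and the weights $w_k=k^2+k^{5/2}/R^2$. Let $q$ be the restriction of $f$ to a horizontal or vertical line. For $k\ge1$, integration by parts gives

$$b_k:=\pi k\langle q,e_k\rangle=-\int_0^1q'(t)\sqrt2\sin(\pi kt)\,dt.$$

Bessel's inequality gives $\sum b_k^2\le L^2$. Each affine piece contributes at most $2\sqrt2L/(\pi k)\le L/k$ to the integral, so $|b_k|\le RL/k$. Therefore

$$\sum_kw_k\langle q,e_k\rangle^2=\frac1{\pi^2}\sum_{k\ge1}\Big(1+\frac{\sqrt k}{R^2}\Big)b_k^2\le\frac{L^2}{\pi^2}\Big(1+\sum_{k\ge1}k^{-3/2}\Big)\le\frac{L^2}2.$$

For $\mathbf k=(k_1,k_2)$, put $e_{\mathbf k}(x)=e_{k_1}(x_1)e_{k_2}(x_2)$, $c_{\mathbf k}=\langle f,e_{\mathbf k}\rangle$ and $w_{\mathbf k}=w_{k_1}+w_{k_2}$. Integrate the last display over the lines in one direction, apply Parseval's identity in the remaining variable, and add the two directions. This gives $\sum w_{\mathbf k}c_{\mathbf k}^2\le L^2$. At most $3r$ indices have $\max\{k_1,k_2\}=r\ge1$, so

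$$\sum_{\mathbf k\ne0}\frac1{w_{\mathbf k}}\le\sum_{r\le R^4}\frac3r+\sum_{r>R^4}\frac{3R^2}{r^{3/2}}\le3(1+4\log R)+6\le12\rho^2.$$

By Cauchy–Schwarz, $\sum|c_{\mathbf k}|<\infty$. Since $f$ is continuous and $c_0=0$, we have $f=\sum_{\mathbf k\ne0}c_{\mathbf k}e_{\mathbf k}$ at every point. Cauchy–Schwarz and $|e_{\mathbf k}|\le2$ now give

$$\mathbb EZ^2\le L^2\sum_{\mathbf k\ne0}\frac1{w_{\mathbf k}}\,\mathbb E\Big(\sum_\ell\varepsilon_\ell e_{\mathbf k}(z_\ell)\Big)^2\le48\rho^2L^2m.\qquad\square$$

### A.2 Proof of Theorem 1

Adjoin $-s_\theta$ to the class for each $\theta$, by changing the signs of the gates and the intercept. Since $\sigma(-s)=1-\sigma(s)$, one-sided and absolute deviations now have the same supremum.

**Step 1: Centering.** Subtract from each shape its integral and move the constants into the intercept. A centered shape in $d\in\{1,2\}$ variables is bounded by $2B_d$. It is also bounded by $L_d$, because $\int_{[0,1]^d}\|x-z\|_1\,dz\le1$. Thus $s_\theta=\beta_\theta+u_\theta$ with $|u_\theta|\le\bar L$. Define

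$$v_\theta=4\int_0^{\beta_\theta}\max_{|z|\le\bar L}\sigma'(t+z)\,dt.$$

The integrand equals $1/4$ for $|t|\le\bar L$ and $\sigma'(|t|-\bar L)$ otherwise, so $|v_\theta|\le\bar L+2$. Changing first $u$ and then $\beta$ gives

$$|h_\theta(x)-h_\eta(x)|\le\tfrac14|u_\theta(x)-u_\eta(x)|+\tfrac14|v_\theta-v_\eta|,$$

which implies the hypothesis of Lemma 1.

**Step 2: Expected deviation.** Let $X_1,\dots,X_m$ be independent draws from one cell, and condition on them. For each component $J$, define $Z_J$ as in Lemma 2, using the centered shapes available to that component. Then $\mathbb EZ_J\le L_1\sqrt m$ for a main effect and $\mathbb EZ_J\le7\rho L_2\sqrt m$ for an interaction. For a fixed interaction, the latter bound follows directly from $|f|\le L_2$.

Flipping one sign changes $Z_J$ by at most $4B_d$ when $J$ has $d$ variables. Bound the maximum of the exponentials $e^{\lambda(Z_J-\mathbb EZ_J)}$ over these components by their sum. Jensen's inequality and Theorem 2 then give

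$$\mathbb E\max_J(Z_J-\mathbb EZ_J)\le\inf_{\lambda>0}\Big(\frac{\log M}\lambda+2\lambda mB_d^2\Big)\le3B_d\sqrt{m\log M}.$$

We also have

$$\sum_\ell\varepsilon_\ell u_\theta(X_\ell)\le\Lambda_1\max_iZ_i+\Lambda_2\max_{(i,j)}Z_{ij},\qquad\mathbb E\sup_\theta v_\theta\sum_\ell\varepsilon'_\ell\le(\bar L+2)\sqrt m.$$

By Lemma 1, the deviation $\Delta=\sup_\theta|\widehat\mu_{g,y}-\mu_{g,y}|$ in a cell with $m\ge1$ observations has mean at most $a/\sqrt m$, where

$$a=3\bar B\sqrt{\log M}+2\Lambda_1L_1+8\rho\Lambda_2L_2+2.$$

**Step 3: Tails.** Given all the labels $(A_\ell,Y_\ell)$, the observations in a cell are independent draws from that cell, and each affects $\Delta$ by at most $1/m$. For $t>0$, Theorem 2 gives

$$\Pr(\Delta>t\mid m)\le e^{-2(t\sqrt m-a)_+^2}\le e^{2a^2-mt^2}.\tag{3}$$

The last bound also holds for $m=0$. The cell size $m$ is binomial with parameters $n$ and $p\ge p_{\min}$. For $t\le1$ we have $1-e^{-t^2}\ge t^2/2$, so

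$$\Pr(\Delta>t)\le e^{2a^2}\big(1-p+pe^{-t^2}\big)^n\le e^{2a^2-np_{\min}t^2/2}.$$

For $t>1$ the probability is zero. Take $t=2\big(a+\sqrt{\log(G/\delta)}\big)/\sqrt{np_{\min}}$. The probability that any of the $2G$ cells has $\Delta>t$ is then at most $2G(\delta/G)^2\le\delta$.

**Step 4: The penalty.** For $\xi,\zeta\in[0,1]^G$, the standard deviation of $\xi+\zeta$ is at most 1. Hence

$$|\operatorname{Var}_g\xi-\operatorname{Var}_g\zeta|=|\operatorname{Cov}_g(\xi-\zeta,\xi+\zeta)|\le\max_g|\xi_g-\zeta_g|.\tag{4}$$

So $\sup_\theta|\mathcal P-\widehat{\mathcal P}|\le2t$ with probability at least $1-\delta$. Substituting $a$ and using $8\le10\sqrt{\log(G/\delta)}$ gives (1). □

## B Robustness: Arbitrary Lipschitz Interactions

### B.1 Proof of Proposition 1

Replace each interaction by its bilinear interpolant on the grid of mesh $1/n$. The interpolant's values and partial derivatives are convex combinations of the original function's grid values and difference quotients, so (S1) is preserved. The interpolant satisfies (S2) with $R=n$ and lies within $2L_2/n$ of the original.

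Each prediction therefore moves by at most $\Lambda_2L_2/(2n)$. By (4), each of $\mathcal P$ and $\widehat{\mathcal P}$ moves by at most $\Lambda_2L_2/n$. Apply Theorem 1 to the interpolated class and add $2\Lambda_2L_2/n\le2\Lambda_2L_2\sqrt{\log(en)/(np_{\min})}$. □

### B.2 Proof of Proposition 2

We use the lower bound of Ajtai et al. (1984). The form below follows from the two-sample form by scaling, Kantorovich duality and the triangle inequality (see Bobkov & Ledoux, 2021, equations (1)–(3)).

**Theorem 3 (Ajtai–Komlós–Tusnády).** *Let $\nu$ be uniform on $[1/2,1]^2$, and let $\widehat\nu_m$ be the empirical measure of $m$ independent draws. Put $W_m=\sup_\phi|\int\phi\,d(\widehat\nu_m-\nu)|$, where $\phi$ ranges over the Euclidean 1-Lipschitz functions on $\mathbb R^2$ with $\phi(0)=0$. There is $c_0>0$ such that $\mathbb EW_m\ge c_0\sqrt{\log m/m}$ for all $m\ge2$.*

Let the four cells be equally likely. In cell $(1,1)$ draw $X$ from $\nu$, and in the other cells set $X=0$. For $\phi$ as in Theorem 3, define

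$$h_\phi(x)=\frac14+\frac{2\|x\|_2+\phi(x)}{10},\qquad x\in[0,1]^2.$$

This function is $3/10$-Lipschitz with values in $[1/4,3/4]$. On that interval, $\sigma^{-1}$ is $16/3$-Lipschitz and bounded by $\log3$. Thus $\sigma^{-1}\circ h_\phi$ is an admissible score.

Suppose no cell is empty. Let $m$ be the size of cell $(1,1)$, and let $\mu,\widehat\mu$ be its population and sample means of $h_\phi$. Both are at least $1/4+1/20$, while all other cell means equal $1/4$. Consequently,

$$|\mathcal P-\widehat{\mathcal P}|=\tfrac14\big|(\mu-\tfrac14)^2-(\widehat\mu-\tfrac14)^2\big|\ge\tfrac1{40}|\mu-\widehat\mu|.$$

Since $h_\phi-h_{-\phi}=\phi/5$, one of $\pm\phi$ gives $|\mu-\widehat\mu|\ge\frac1{10}|\int\phi\,d(\widehat\nu_m-\nu)|$. Hence $\sup_\theta|\mathcal P-\widehat{\mathcal P}|\ge W_m/400$.

One observation changes $W_m$ by at most $1/m$. By Theorems 2 and 3, $W_m\ge\frac{c_0}2\sqrt{\log m/m}$ with conditional probability at least $1-m^{-c_0^2/2}$. With probability tending to one, every cell has at least $n/8$ observations. Finally, $\log m/m\ge\log n/n$ for $3\le m\le n$, so the claim holds with $c=c_0/800$. □

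## C Robustness: Alternative Dictionaries

**Fixed dictionaries on unbounded domains.** If all shapes are fixed and only the gates and intercept are learned, (2) holds without a bounded domain and without the $\bar L$ term. Skip the centering in Step 1, and use $|u_\theta|\le\bar B$ and $\mathbb EZ_J\le B_d\sqrt m$. The proof then runs with $a=3\bar B\sqrt{\log M}+2\bar B+2$, which gives the claim for $M\ge2$.

For $M=1$, every prediction is a monotone $[0,1]$-valued function of one fixed real statistic. So $\Delta$ is at most the uniform distance between that statistic's empirical and population distribution functions. This distance exceeds $t$ with probability at most $2e^{-2mt^2}$ (Massart, 1990). The last bound in (3) therefore holds with $a=1$, and the rest of the proof applies.

**Components selected from the data.** Theorem 1 covers any selection rule if $M$ counts all candidates, of which there are at most $N(N+1)/2$. Counting only the selected components would make the bound false.

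To see this, take four equally likely cells. Let $X$ be uniform on $\{0,1\}^N$ in cell $(1,1)$ and zero elsewhere, with $N=n2^n$. Each score $s(x)=x_i$ has one active component, with $\Lambda_1=B_1=L_1=1$. With probability tending to one, no cell is empty and some coordinate equals 1 at every observation in cell $(1,1)$. For that coordinate, with $\gamma=\sigma(1)-1/2$, we have $\widehat{\mathcal P}=\gamma^2/4$ and $\mathcal P=\gamma^2/16$. This gap does not shrink with $n$.
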